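# Three Voices Are Enough: Identifying Latent Quality Without Conditional Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for aggregating judges without labels rely on missing edges: three conditionally independent groups, or a sparse dependence graph. We show that no edge needs to be missing. Three judges with continuous scores identify a latent variable with any finite number of states, even if every pair of judges is coupled by an arbitrary unknown function. For analytic potentials, the only hypothesis is the linear independence that Allman, Matias and Rhodes assume for independent views. The theorem also separates quality from any number of confounders of any type, provided each misses one judge and the latent variables share no edges. For binary verdicts with generic parameters, arbitrary pairwise dependence costs at most **six** judges beyond the parameter-counting bound. For an $h$-dimensional latent factor with unknown nonlinear loadings, the sharp threshold is $2h+2$ judges, and the only remaining ambiguity is Gaussian.

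## 1 Introduction

Panels of LLM judges make correlated errors. Zhao et al. [1] model such a panel as a Markov random field (MRF) with a latent quality $Q$, latent confounders $C$, and direct edges between judges. They name three obstacles: the latents are unobserved, the graph is unknown, and quality must be told apart from the confounders. Their method, CARE, assumes that the graph is sparse, estimates it, and extracts three conditionally independent groups for a tensor decomposition.

This follows a long tradition [2–5] in which identification comes from conditional independence. Judges trained on overlapping data may have none to offer. On the other hand, nothing is identified if their dependence is entirely unrestricted [6]. We ask what happens in CARE's own model when the graph is **complete** and the edge potentials are **unknown functions**.

**Our Contributions.**

1. We prove a Kruskal-type uniqueness theorem with no conditional independence (Theorem 3.1). Three judges suffice for any finite number of latent states.
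2. We derive a rigorous form of CARE's heuristic that quality is the factor shared by all judges (Corollary 3.2).
3. For binary verdicts and $k$ states, we show that $\log_2k+\log_2\log_2k+O(1)$ judges suffice generically. This is optimal up to an additive six (Theorem 3.3).
4. For continuous latent factors, we find the exact number of judges needed and describe all equivalent models (Theorem 3.5).

## 2 Aggregation on a Complete Graph

**Latent-factor MRF.** Judge $i$ reports a score $J_i$ in a $\sigma$-finite measure space. The scores $J=(J_1,\dots,J_p)$ and the latent variable $H$ have joint density
$$
P(x,z)=\Psi(x)\prod_{i=1}^p f_i(x_i,z),\qquad \Psi(x)=\prod_{i<j}\psi_{ij}(x_i,x_j), \tag{1}
$$
where $z$ is integrated against a base measure $\mu$. All potentials are positive, measurable and unknown. As in CARE, the judge–judge potentials do not depend on $H$.

**Goal.** A *rival* is a second model with the same law of $J$. We mark its parameters with tildes. We want every rival to have the same law of $(J,H)$ up to relabeling, and hence the same Bayes-optimal aggregate.

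**Approach.** For finite $H$, the observed density is $\Psi$ times a low-rank tensor $A$. Multiplication by $\Psi$ destroys low rank, so we use divisibility instead. We place $A$ in a ring where it is coprime to everything that ignores some judge. The true and rival tensors then divide each other. They therefore differ by a unit, and the units of this ring only rescale individual judges.

## 3 Identifiability Results

All proofs are in Appendix D.

### 3.1 Three Dependent Judges Suffice

**Setup.** Let $H\in[k]$. Split the judges into $m\ge3$ groups, called *views*, with score vectors $y_1,\dots,y_m$. A function is **local** if it is a finite product of positive measurable functions, each of which ignores at least one view. Consider
$$
P(y,r)=\Psi(y)\prod_{a=1}^m u_{ar}(y_a),\qquad \Psi\text{ local},\quad u_{ar}>0. \tag{2}
$$
Model (1) has this form for *every* such split. So does any model whose judge–judge interactions have order less than $m$.

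View $a$ is **rich** if $\ell(u_{a1},\dots,u_{ak})\neq0$ almost everywhere, for every nonzero linear form $\ell$. It is **algebraically rich** if the same holds for every nonzero homogeneous polynomial $\ell$.

**Theorem 3.1 (Exact recovery without conditional independence).** *Suppose $m\ge3$ and all views of model (2) are rich. Consider a rival of the form (2) with $\tilde k$ states. Assume that either*

*(a) all views of the rival are rich, or*

*(b) $\tilde k\le k$ and all views of the true model are algebraically rich.*

*Then $\tilde k=k$, and the two laws of $(J,H)$ agree up to a permutation of the states.*

Richness is a mild condition for continuous scores:

- For real-analytic potentials on a connected open set, it is just linear independence of $u_{a1},\dots,u_{ak}$.
- For $k=2$, both notions say that the log-odds $\log(u_{a2}/u_{a1})$ has no atoms.
- In CARE's mixture $J\mid H=r\sim\mathcal N(\mu_r,\Sigma)$, judge $i$ alone is rich when the $k$ numbers $(\Sigma^{-1}\mu_r)_i$ are distinct. It is algebraically rich for almost all means.

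Two views cannot suffice under (1), since every positive density of two scores is an edge potential. Appendix C examines the other hypotheses.

### 3.2 Separating Quality from Confounders

**Setup.** Take $p\ge3$ judges, a finite quality variable $Q$, and finitely many confounders $C_j$ with values in arbitrary spaces. The MRF may have any judge–judge and judge–latent potentials. As in Assumption D.1 of the workshop version of [1], it has no edges between latent variables.

**Corollary 3.2 (Quality is what all judges share).** *Consider the models in which every judge is rich for $Q$ and every confounder lacks an edge to at least one judge. Within this class, the law of $J$ determines the law of $(J,Q)$ up to a permutation of the states of $Q$.*

The number of confounders, their distributions, and the judges they miss may all be unknown. A finite confounder that touches every judge can be included in $H$ and recovered jointly with $Q$ by Theorem 3.1. Side information is then needed to name the states.

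### 3.3 Binary Verdicts

**Setup.** Discrete scores are never rich when $k\ge2$. For $x\in\{0,1\}^p$, model (1) is a mixture of Ising models with shared couplings:
$$
P(x,r)\propto e^{q(x)}\,w_r\prod_{i=1}^p a_{ir}^{x_i},\qquad \deg q\le2,\quad q(0)=0. \tag{3}
$$
We normalize $w_1=a_{i1}=1$ and write $\theta=(w_r,a_{ir})_{r\ge2}\in\mathbb R_{>0}^{(k-1)(p+1)}$. We call $\theta$ *generic* if its entries are algebraically independent over $\mathbb Q$. Almost every $\theta$ is generic.

**Theorem 3.3 (Dependence costs at most six judges).** *Let $k\ge2$, $p\ge3$ and $(k-1)(p-2)<2^{p-5}$. For generic $\theta$ and every $q$, any rival of the form (3) with at most $k$ states has the same law of $(J,H)$ up to relabeling.*

Let $p_0$ be the least $p$ with $(k-1)(p+1)<2^p$. By parameter counting, even independent judges must number at least $p_0$. Since $p_0\ge2$, we have $(k-1)(p_0+4)<2^{p_0+1}$. The theorem therefore applies to every $p\ge p_0+6$.

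**Corollary 3.4 (Sample complexity and misspecification).** *In this setting, fix a compact parameter set containing the truth. Draw $n$ i.i.d. samples from any law within total variation (TV) distance $\varepsilon$ of the true law of $J$. Select the model in the set whose law of $J$ is closest in TV to the empirical law. Up to relabeling, its expected TV error for the law of $(J,H)$ is at most $c(\varepsilon+\sqrt{2^p/n})$, where $c$ depends only on the truth and the set.*

### 3.4 Continuous Latent Factors

**Setup.** Let each score lie in an open interval, and let $H\in\mathbb R^h$ with $h\ge1$. Take $f_i(x_i,z)=e^{\langle T_i(x_i),z\rangle}$ in (1), with unknown $C^1$ loadings $T_i$. Put
$$
s(x)=\sum_iT_i(x_i),\qquad \Lambda(s)=\log\int e^{\langle s,z\rangle}\mu(dz).
$$
We assume that $\Lambda$ is finite near each $s(x)$. Then $J$ has density $\Psi e^{\Lambda\circ s}$, and $\mathbb E[H\mid J]=\nabla\Lambda(s(J))$.

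The loadings are in *general position* if, at some point $x^0$, any $h$ of the vectors $T_i'(x_i^0)$ are linearly independent. Tilting and rescaling $\mu$, we normalize the model and its rivals so that $T_i(x^0_i)=0$ and $\mu$ is a probability measure.

We say $H$ has a *Gaussian coordinate* if $\mu=\mathcal N(b,\sigma^2)\otimes\mu'$ in some linear coordinates, with $\sigma\ge0$. Such a coordinate is undetectable, because integrating it out only changes the edge potentials.

**Theorem 3.5 (The only ambiguity is Gaussian).** *Suppose the loadings are in general position and $H$ has no Gaussian coordinate.*

*(a) If $p\ge2h+2$, every rival of this form with $\tilde h\le h$ has $\tilde h=h$. After an invertible linear change of $\tilde H$, it satisfies $\tilde T_i=T_i$ for all $i$, and $\mu*\gamma=\tilde\mu*\tilde\gamma$ for some possibly degenerate Gaussian measures $\gamma,\tilde\gamma$. Conversely, every such $\tilde\mu$ gives a rival.*

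*(b) If in addition $\mu$ and $\tilde\mu$ are product measures in their original coordinates, the linear change is a scaled permutation.*

*(c) For every $h$, statement (a) fails at $p=2h+1$.*

In case (b), $\mathbb E[Q\mid J]$ is a strictly increasing function of one coordinate of $s(J)$. Once that coordinate is named and oriented, the ranking of responses by posterior mean quality is identified. No orthogonality of loadings is needed.

## 4 Conclusion

A latent variable shared by all judges can be distinguished from arbitrary direct dependence between them. Among the models studied here, Gaussian factors are the exception, so CARE's fully Gaussian regime does need a restriction such as sparsity.

Our results concern identifiability. We give no polynomial-time estimator or experiments, and the constant in Corollary 3.4 is not explicit. We also do not cover interactions across views that change with the latent state.

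---

Appendix A lists notation and Appendix B discusses earlier work. Appendix C gives examples that delimit Theorem 3.1, and Appendix D contains the proofs.

# A Glossary

| Symbol | Definition |
|---|---|
| $p,\ m$ | Numbers of judges and of views |
| $k,\ h$ | Number of latent states; latent dimension |
| $\Psi$ | Product of the potentials not involving $H$ |
| $u_{ar}$ | Potential of view $a$ in state $r$ |
| $A,\ B$ | $\sum_r\prod_au_{ar}$ and its counterpart for the rival |
| $T_i,\ \Lambda$ | Loading of judge $i$; log-Laplace transform of $\mu$ |

# B Related Work

## B.1 Conditionally Independent Views

Hall and Zhou [7] identified two-component nonparametric mixtures from three independent views. Allman, Matias and Rhodes [4] used Kruskal's theorem [2] to handle any number of linearly independent components. Hu and Schennach [8] treat continuous latent variables. For independent binary views, generic identifiability is known nearly up to the parameter count [9].

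## B.2 Dependent Judges

**Restrictions on the graph.** Latent class models with direct edges go back at least to Hagenaars [10]. Existing guarantees require sufficiently many missing edges [11], independent blocks [12], or sparse separators and an isolated variable [13]. For causal graphs of degree $\Delta$, Mazaheri et al. [14] obtain generic identifiability of the graph, up to Markov equivalence, from $O(\Delta^3\log k)$ variables. Sparse-plus-low-rank methods [15, 1] require sparsity and incoherence.

**Dense dependence.** Balasubramanian et al. [16] propose the two-state case of (3) for LLM judges and fit it by EM. Chen, Rambachan and Tamer [6] allow unrestricted dependence and obtain bounds from external calibration.

## B.3 Our Contribution in Context

To our knowledge, Theorem 3.1 is the first nonparametric identification theorem for finite mixtures that allows an arbitrary unknown interaction between every pair of views. For positive analytic densities, it contains the three-view theorem of [4] as the case $\Psi=1$.

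Several ingredients are borrowed. The divisibility argument is a form of Gauss's lemma, followed by Rosenlicht's unit theorem [17] and the full-rank case of Kruskal's theorem. The Hamming-ball degeneration adapts [18, 19]. Passing from a dimension count to generic uniqueness is in the spirit of [20]. The Gaussian exception is classical for linear models [21, 22]. In Theorem 3.5, both the loadings and the interactions are unknown functions.

# C Limits of Theorem 3.1

**Linear independence cannot replace richness.** With three binary judges and two states, model (3) has ten parameters, while the law of $J$ has seven.

**Finiteness of $H$ is needed.** For $|x_i|<1$,
$$
\int_{-1}^1\prod_{i=1}^3\frac1{1-2zx_i+x_i^2}\cdot\frac2\pi\sqrt{1-z^2}\,dz=\prod_{i<j}\frac1{1-x_ix_j}.
$$
This classical identity follows by expanding in Chebyshev polynomials of the second kind. Here a bounded latent variable is exactly imitated by three edges.

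**Part (b) needs more than richness.** Let $u_{ar}(x)=1/(x+r)$, on small intervals around a point with $0<x_1<x_2<x_3$. These views are rich. With $g(x)=\sum_{r\le k}1/(x+r)$, the sum $A$ is the second divided difference of $g$. Hence
$$
A\cdot\prod_{i<j}(x_j-x_i)=\det\big[1,\ x_i,\ g(x_i)\big]_{i=1}^3=:B.
$$
In each variable, take a basis $1,\phi_1,\phi_2$ of $\operatorname{span}\{1,x,g\}$ with $\phi_1,\phi_2$ vanishing at the center. Change to the basis
$$
1+\phi_1/\eta,\qquad 1+\phi_2/\eta,\qquad 1-(\phi_1+\phi_2)/\eta.
$$
As $\eta\to0$, all 27 coefficients of $B$ tend to $B(\text{center})/27>0$. Fix a small $\eta$ and shrink the intervals until the basis functions are positive. This gives a rival with 27 states, however large $k$ is.

# D Proofs

## D.1 A Divisibility Lemma

Let $F$ be an algebraically closed field. Tensor products are over $F$. We use three standard facts.

- **(F1)** A tensor product of two $F$-algebras that are domains is a domain.
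- **(F2)** A Noetherian ring $S$ has a finite filtration by ideals whose successive quotients are isomorphic, as modules, to $S/\mathfrak p$ for primes $\mathfrak p$.
- **(F3)** If $O_1,O_2$ are finitely generated $F$-algebras that are domains, every unit of $O_1\otimes O_2$ has the form $\alpha_1\otimes\alpha_2$ [17].

Let $K_1,\dots,K_m$ be finitely generated field extensions of $F$, with $m\ge2$, and put $R=\bigotimes_aK_a$. This is a domain by (F1). It is Noetherian, being a localization of a finitely generated algebra.

Call a nonzero element of $R$ *local* if it is a product of elements, each lying in $\bigotimes_{b\ne a}K_b$ for some $a$. Call $A=\sum_{r=1}^k\bigotimes_au_{ar}$ a *rich sum* if $k\ge1$ and, for every $a$, the elements $u_{a1},\dots,u_{ak}\in K_a$ are linearly independent over $F$.

**Lemma D.1.** *Suppose $AN=BD$ in $R$, where $A$ is a rich sum and $D$ is local.*

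*(i) $A$ divides $B$.*

*(ii) If also $N$ is local and $B=\sum_{r=1}^{\tilde k}\bigotimes_a\tilde u_{ar}$ is a rich sum, then $B=(\bigotimes_a\alpha_a)A$ with $\alpha_a\in K_a^\times$.*

*(iii) If moreover $m\ge3$, then $\tilde k=k$. After a permutation, $\tilde u_{ar}=c_{ar}\alpha_au_{ar}$ with $c_{ar}\in F$ and $\prod_ac_{ar}=1$.*

*Proof.* (i) Let $d$ be one of the factors of $D$, say $d\in R'=\bigotimes_{b<m}K_b$. We claim that multiplication by $A$ is injective on $R/dR=S\otimes K_m$, where $S=R'/dR'$.

By (F2), this module has a finite filtration with quotients $(S/\mathfrak p)\otimes K_m$. Each is a domain by (F1). Write $A=\sum_rt_r\otimes u_{mr}$. The $t_r$ are units of $R'$, so they are nonzero in $S/\mathfrak p$. The $u_{mr}$ are linearly independent, so $A$ is nonzero in each of these domains. Multiplication by $A$ is thus injective on every quotient, which proves the claim.

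Since $AN\in dR$, we get $N\in dR$. Cancel $d$ from $AN=BD$ and repeat with the other factors of $D$. This leaves $AN'=B$.

(ii) By symmetry $B$ divides $A$, so $B/A$ is a unit. This unit and its inverse lie in a tensor product of finitely generated subalgebras of the $K_a$. Apply (F3) repeatedly.

(iii) Fix $j$. Apply to the last $m-2$ factors a linear functional that equals $1$ on $\bigotimes_{a\ge3}\tilde u_{aj}$ and $0$ on the corresponding tensors for other states. We obtain
$$
\tilde u_{1j}\otimes\tilde u_{2j}=\sum_rc_r\,(\alpha_1u_{1r})\otimes(\alpha_2u_{2r}).
$$
The rank of the right side is the number of nonzero $c_r$, so exactly one is nonzero. Different $j$ give different $r$, by linear independence. By symmetry this matching is a bijection. Comparing coefficients of the independent tensors $(\alpha_1u_{1r})\otimes(\alpha_2u_{2r})$ shows that the two expansions of $B$ agree term by term. ∎

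## D.2 From Densities to Rings

**Lemma D.2.** *Given finitely many measurable real functions on a set of positive measure, there is a subset $E$ of positive measure on which every complex polynomial in these functions is either identically zero or nonzero almost everywhere.*

*Proof.* Collect the functions into a map $\varphi$ to $\mathbb C^d$. By Noetherianity, there is a minimal Zariski-closed set $Z$ whose preimage $E=\varphi^{-1}(Z)$ has positive measure. If $g\circ\varphi$ vanishes on a subset of $E$ of positive measure, minimality gives $Z\cap\{g=0\}=Z$. ∎

The $\mathbb C$-algebra generated by the functions on $E$ is therefore a domain. Suppose such a set $E_a$ and algebra $O_a$ are chosen for each of $m\ge2$ views. Let $K_a$ be the fraction field of $O_a$, and take $F=\mathbb C$. By Fubini, products of linearly independent families are linearly independent modulo null sets. So $\bigotimes_aO_a\subset R$ embeds into the functions on $\prod_aE_a$ modulo null sets.

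**Lemma D.3.** *Let $A,B\in\bigotimes_aO_a$ be positive functions such that $A/B$ is almost everywhere equal to a local function. Then $AN=BD$ for some local $N,D\in R$.*

*Proof.* For points $y^0,y^1$ and $\epsilon\in\{0,1\}^m$, put $y^\epsilon=(y_a^{\epsilon_a})_a$. Every local function $\rho$ satisfies
$$
\prod_\epsilon\rho(y^\epsilon)^{(-1)^{m-|\epsilon|}}=1,
$$
since each of its factors cancels along the view it ignores. So $A/B$ satisfies this identity for almost all $(y^0,y^1)$.

Fix $y^0$ for which it holds for almost all $y^1$, and clear denominators. For $\epsilon\neq(1,\dots,1)$, the functions $y^1\mapsto A(y^\epsilon)$ and $y^1\mapsto B(y^\epsilon)$ are nonzero elements of $\bigotimes_{a:\epsilon_a=1}O_a$. They make up $N$ and $D$. ∎

## D.3 Proof of Theorem 3.1 and Corollary 3.2

Let $A=\sum_r\prod_au_{ar}$ and $B=\sum_r\prod_a\tilde u_{ar}$. Then $A/B$ equals the local function $\tilde\Psi/\Psi$ almost everywhere. Steps 1 and 2 prove case (a).

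**Step 1: Agreement on a box.** Apply Lemma D.2 to the $k+\tilde k$ potentials of each view. Richness makes $A$ and $B$ rich sums in $R$. By Lemmas D.3 and D.1(iii), $\tilde k=k$, and after relabeling
$$
\frac{\tilde u_{ar}}{\tilde u_{a1}}=c'_{ar}\frac{u_{ar}}{u_{a1}}\quad\text{on }E_a,\qquad\prod_ac'_{ar}=1.
$$
The constants $c'_{ar}$ are positive because the potentials are.

On the whole score space, replace $\tilde u_{ar}$ by $\tilde u_{ar}u_{a1}/(c'_{ar}\tilde u_{a1})$, and multiply $\tilde\Psi$ by $\prod_a\tilde u_{a1}/u_{a1}$. This leaves the rival's joint law unchanged. Now $\tilde u_{a1}=u_{a1}$ everywhere, and $\tilde u_{ar}=u_{ar}$ on $E_a$. In particular, $\rho:=A/B$ equals $1$ on $\prod_aE_a$.

**Step 2: Agreement everywhere.** For $y_1$ arbitrary and $y_1'\in E_1$, we have
$$
\rho(y_1,\cdot)=\rho(y_1,\cdot)/\rho(y_1',\cdot)\quad\text{on }E_2\times\dots\times E_m.
$$
The factors of $\tilde\Psi/\Psi$ that ignore view 1 cancel in this ratio. So, for almost every $y_1$, the function $\rho(y_1,\cdot)$ is almost everywhere on this box a local function of the remaining $m-1\ge2$ views. Its numerator and denominator are the rich sums
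$$
\sum_ru_{1r}(y_1)\bigotimes_{a\ge2}u_{ar}\qquad\text{and}\qquad\sum_r\tilde u_{1r}(y_1)\bigotimes_{a\ge2}u_{ar}.
$$
By Lemmas D.3 and D.1(ii), they differ by a factor $\bigotimes_{a\ge2}\alpha_a$.

For either sum, contracting all factors except the $a$-th yields the space $W_a=\operatorname{span}_{\mathbb C}\{u_{ar}\}_r$. Hence $\alpha_aW_a=W_a$. Multiplication by $\alpha_a$ then has an eigenvector in the field $K_a$, so $\alpha_a\in\mathbb C$.

The vectors $(u_{1r}(y_1))_r$ and $(\tilde u_{1r}(y_1))_r$ are therefore proportional. Their first entries agree, so they are equal. The same holds for every view. Thus $A=B$ and $\Psi=\tilde\Psi$ almost everywhere, and the joint laws agree.

**Step 3: Case (b) reduces to case (a).** This is trivial for $k=1$, so let $k\ge2$. Moving factors into $\Psi$ and $\tilde\Psi$, assume $u_{a1}=\tilde u_{a1}=1$. Suppose that some view of the rival, say the first, satisfies a nontrivial linear relation on a set of positive measure. Apply Lemma D.2 as in Step 1, with $E_1$ inside that set.

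The subfield $\mathbb C(\tilde u_{1r}:r)$ of $K_1$ has transcendence degree at most $k-2$. By algebraic richness, $\mathbb C(u_{1r}:r)$ has transcendence degree $k-1$. So there is a $\mathbb C$-derivation $\delta$ of $K_1$ that kills every $\tilde u_{1r}$ but not every $u_{1r}$. Let it act on the first factor of $R$. Then $\delta B=0$ and $\delta A\ne0$.

Lemma D.3 gives $AN=BD$ with $N,D$ local. Differentiating and multiplying by $D$ yields
$$
A\,(N\,\delta D-D\,\delta N)=\delta A\cdot ND.
$$
By Lemma D.1(i), $A$ divides $\delta A$ in $R$.

The elements $v=(u_{22},\dots,u_{2k})$ are algebraically independent over $\mathbb C$. Put $S=\bigotimes_{a\ne2}K_a$, with fraction field $L$. In $S[v]$ we have
$$
A=1+\sum_{r\ge2}t_ru_{2r},\qquad \delta A=\sum_{r\ge2}(\delta t_r)u_{2r},\qquad t_r=\bigotimes_{a\neq2}u_{ar}\notin\mathbb C.
$$
Apply a $\mathbb C(v)$-linear projection $K_2\to\mathbb C(v)$ to the divisibility relation and clear denominators. This shows that $A$ divides $g\,\delta A$ in $L[v]$, for some nonzero $g\in\mathbb C[v]$.

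The polynomial $A$ has degree one, so it is irreducible. It does not divide $g$: the irreducible factors of $g$ over $\mathbb C$ stay irreducible over $L$, and $A$ is not proportional to a polynomial with complex coefficients. So $A$ divides $\delta A$ in $L[v]$. Comparing degrees and constant terms gives $\delta A=0$, a contradiction. All views of the rival are therefore rich. ∎

**Proof of Corollary 3.2.** Treat each judge as a view. Since the latent variables share no edges, the confounders can be integrated out separately. Each leaves a positive, almost everywhere finite factor that ignores $Q$ and at least one judge. So $(J,Q)$ follows (2), and Theorem 3.1(a) applies. ∎

## D.4 Proof of Theorem 3.3 and Corollary 3.4

Write $A_\theta(x)=\sum_rw_r\prod_ia_{ir}^{x_i}$. By splitting states, give the rival exactly $k$ states. Then $\log A_\theta-\log A_{\tilde\theta}$ is a polynomial of degree at most two. This remains true on any subpanel of $d\ge p-3$ judges, obtained by setting the other verdicts to zero. For such $d$, the hypothesis gives $(k-1)(d+1)<2^{d-2}$.

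**Step 1: A Jacobian of full rank.** On a subpanel, consider the map sending $\log\theta$ to $\log A_\theta$ modulo polynomials of degree at most two. Its differential sends affine functions $(\ell_2,\dots,\ell_k)$ to $\sum_{r\ge2}\pi_r\ell_r$, where $\pi_r(x)=P(H=r\mid x)$.

A shortened Hamming code has at least $2^d/(2d)$ words. So we can choose $z_2,\dots,z_k\in\{0,1\}^d$ at pairwise distance at least three. Choose parameters with
$$
w_r\prod_ia_{ir}^{x_i}=\tau^{3/2-\operatorname{dist}(x,z_r)}\qquad(r\ge2).
$$
As $\tau\to\infty$, $\pi_r$ tends to the indicator of the radius-one ball $V_r$ around $z_r$. These balls are disjoint.

Suppose $\sum_r\mathbf 1_{V_r}\ell_r$ has degree at most two. A nonzero function of degree at most two is nonzero on at least $2^{d-2}$ points of the cube, and the balls cover fewer. So the sum vanishes. Each $\ell_r$ then vanishes on $V_r$, and is therefore zero. The limiting differential is injective, and hence so is the differential for large $\tau$.

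**Step 2: The rival is algebraic over the truth.** For each integer vector $c$ orthogonal to all polynomials of degree at most two, put $I_c(\theta)=\prod_xA_\theta(x)^{c(x)}$. These are rational functions over $\mathbb Q$, and $I_c(\theta)=I_c(\tilde\theta)$.

By Step 1 and the Jacobian criterion, their values at the generic point $\theta$ generate a field of transcendence degree $(k-1)(d+1)$. This equals the number of subpanel parameters. So the rival's subpanel parameters are also algebraically independent, and the fields generated by the two sets of subpanel parameters have the same algebraic closure in $\mathbb C$.

**Step 3: Three judges at a time.** Fix three judges, say $1,2,3$. Let $F$ be the common algebraic closure for the subpanel of the other $p-3$ judges. It contains the entries of $w$ and $\tilde w$.

For $i\le3$, put $K_i=F(a_i,\tilde a_i)\subset\mathbb C$, where $a_i=(a_{ir})_{r\ge2}$. Apply Step 2 with judge $i$ added. It shows that $K_i$ is algebraic over $F(a_i)$, and that each of $a_i$ and $\tilde a_i$ is algebraically independent over $F$.

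The multiplication map $R=K_1\otimes K_2\otimes K_3\to\mathbb C$ is injective. Indeed, it is injective on $F(a_1)\otimes F(a_2)\otimes F(a_3)$ by genericity. The domain $R$ is integral over this subring, so every nonzero ideal of $R$ contains a nonzero element of the subring.

For $S\subset\{1,2,3\}$, write $A_S=A_\theta(\mathbf 1_S)$ and $B_S=A_{\tilde\theta}(\mathbf 1_S)$. Third differences of a quadratic vanish, so
$$
A_{123}\,A_1A_2A_3\,B_{12}B_{13}B_{23}\,B_\emptyset=B_{123}\,B_1B_2B_3\,A_{12}A_{13}A_{23}\,A_\emptyset. \tag{4}
$$
This holds in $R$, where $A_{123}$ and $B_{123}$ are rich sums and all other factors are local. Apply Lemma D.1(iii), then relabel and renormalize the rival. We obtain $B_{123}=A_{123}$ and
$$
\tilde a_{ir}=c_{ir}a_{ir},\qquad \tilde w_rc_{1r}c_{2r}c_{3r}=w_r,\qquad c_{ir}\in F.
$$

Identity (4) holds for the renormalized rival too. After cancelling $A_{123}$, it is an identity in the polynomial ring $F[a_1,a_2,a_3]$. The polynomial $A_{12}=1+\sum_{r\ge2}w_ra_{1r}a_{2r}$ is irreducible, since it has degree one in $a_1$ with constant coefficient $1$. It must divide $B_{12}$, the only factor on the left that involves both $a_1$ and $a_2$. Comparing degrees and constant terms gives $A_{12}=B_{12}$, so $c_{3r}=1$. Likewise $c_{1r}=c_{2r}=1$, and hence $\tilde w=w$.

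**Step 4: One relabeling for all triples.** The relabeling for each triple makes $\tilde w$ proportional to $w$. The entries of $w$ are positive and distinct, so only one permutation does this. Thus $\tilde\theta=\theta$, and then $\tilde q=q$. The true states have distinct vectors $(a_{ir})_i$, so no state of the rival was split. ∎

**Proof of Corollary 3.4.** By Step 1 with $d=p$, the map from $(q,\theta)$ to the law of $J$ has injective differential at every generic $\theta$. This includes the finitely many relabelings of the truth. Near each of them, the TV error for $(J,H)$, up to relabeling, is at most a constant times the TV error for $J$. On the rest of the compact set, the TV error for $J$ is bounded below by Theorem 3.3. So the same inequality holds throughout.

By the triangle inequality, the selected model's error for $J$ is at most twice the distance from the empirical law to the true law. That distance has expectation at most $\varepsilon+\frac12\sqrt{2^p/n}$. ∎

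## D.5 Proof of Theorem 3.5

We use two observations.

**(O1)** *Suppose any $h$ of the vectors $b_1,\dots,b_{h+1}\in\mathbb R^h$ are independent. A bilinear form that vanishes on all pairs $(b_j,b_l)$ with $j\ne l$ is zero.* Each $b_j$ is a combination of the others, so the form also vanishes on $(b_j,b_j)$.

**(O2)** *If $\Lambda'''(s)[v,\cdot,\cdot]=0$ on a nonempty open set, then $v=0$.* By analyticity, $\partial_v\Lambda(s)=\langle b,s\rangle+c$ on the interior of the domain of $\Lambda$, which is convex and contains $0$. Suppose $v\neq0$. If $\langle b,v\rangle=0$, then $\langle v,z\rangle$ has variance zero under $\mu$. Otherwise, for small $\tau$ and small $s'\in b^\perp$,
$$
\Lambda(\tau v+s')=\tfrac12\langle b,v\rangle\tau^2+c\tau+\Lambda(s').
$$
Both cases give a Gaussian coordinate, which is excluded.

**Step 1: Removing the edges.** The continuous function $\Lambda\circ s-\tilde\Lambda\circ\tilde s$ is almost everywhere a sum of functions of two scores. Its mixed differences in three distinct scores therefore vanish everywhere. For distinct $i,j,l$, this gives
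$$
\Lambda'''(s(x))[T_i',T_j',T_l']=\tilde\Lambda'''(\tilde s(x))[\tilde T_i',\tilde T_j',\tilde T_l']. \tag{5}
$$

**Step 2: The loadings near $x^0$.** Let $U$ be an open box around $x^0$ on which general position holds. Let $G(x)$ and $\tilde G(x)$ be the matrices with columns $T_i'(x_i)$ and $\tilde T_i'(x_i)$.

Fix $x\in U$ and $\xi\in\ker\tilde G(x)$ supported on a set $S$ with $|S|\le h+1$. Put $v=G(x)\xi$. Let $y\in U$ agree with $x$ on $S$. Multiplying (5) by $\xi_i$ and summing over $i\in S$ gives
$$
\Lambda'''(s(y))[v,T_j',T_l']=0\qquad\text{for distinct }j,l\notin S.
$$
At least $h+1$ judges lie outside $S$, so (O1) gives $\Lambda'''(s(y))[v,\cdot,\cdot]=0$. The points $s(y)$ cover an open set, so $v=0$ by (O2).

Vectors with support of size at most $h+1$ span $\ker\tilde G(x)$. Hence $\ker\tilde G(x)\subset\ker G(x)$. Since $G(x)$ has rank $h\ge\tilde h$, we get $\tilde h=h$ and $\tilde G(x)=M(x)G(x)$ with $M(x)$ invertible.

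Any $h$ columns determine $M(x)$. It therefore does not depend on any single $x_j$, and is constant on $U$. Replace $\tilde H$ by $M^\top\tilde H$. Then $\tilde T_i=T_i$ on the sides of $U$.

**Step 3: The latent law.** By (5) and (O1), $(\tilde\Lambda-\Lambda)'''(s(x))[T_i',\cdot,\cdot]=0$ for all $i$ and all $x\in U$. So $\tilde\Lambda-\Lambda$ is a polynomial of degree at most two near $0$. Writing its quadratic part as a difference of positive semidefinite forms gives $\mu*\gamma=\tilde\mu*\tilde\gamma$. In particular, $\Lambda$ and $\tilde\Lambda$ have the same domain and the same third derivative.

**Step 4: The loadings everywhere.** Let $x_j$ be arbitrary and keep the other scores in the sides of $U$. Then $\omega=\sum_{i\ne j}T_i(x_i)$ ranges over an open set. By (5) and (O1), the matrices $\Lambda''(\omega+T_j(x_j))$ and $\Lambda''(\omega+\tilde T_j(x_j))$ have the same derivative in $x_j$. They agree at $x_j^0$, so they agree everywhere.

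The set where $T_j=\tilde T_j$ is closed and nonempty. Suppose a point $x^*$ in it is a limit of points outside it. Along a subsequence, the unit vectors in the direction of $\tilde T_j-T_j$ converge to some $v$. Divide the difference of the two Hessians by $\|\tilde T_j-T_j\|$ and pass to the limit. This gives $\Lambda'''(\omega+T_j(x^*))[v,\cdot,\cdot]=0$ for all such $\omega$, contradicting (O2). The set is therefore also open, and $\tilde T_j=T_j$.

For the converse, a quadratic polynomial in $s(x)$ is a sum of functions of two scores, so it can be absorbed into $\log\Psi$. This proves (a).

**Step 5: Product measures.** In the original coordinates, $\tilde\Lambda(Ms)-\Lambda(s)$ is quadratic. Write $\Lambda(s)=\sum_\ell\Lambda_\ell(s_\ell)$. No $\Lambda_\ell$ is quadratic, so we can pick $s$ near $0$ with every $\Lambda_\ell'''(s_\ell)\ne0$. Taking third derivatives gives
$$
\sum_\ell\Lambda_\ell'''(s_\ell)\,e_\ell^{\otimes3}=\sum_jc_jM_j^{\otimes3},
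$$
where the $M_j$ are the linearly independent rows of $M$. Contracting with $e_\ell$ and comparing ranks shows that $e_\ell$ is parallel to one row. This proves (b).

**Step 6: Failure with $2h+1$ judges.** Take scores in $(0,1)$ and distinct $a_1,\dots,a_h>0$. Let $\mu$ be a product of Poisson laws with rates $\lambda_r>0$, and let $T_i(x)=(\log(1+a_rx))_{r\le h}$. There is no Gaussian coordinate, because $\Lambda(s)=\sum_r\lambda_r(e^{s_r}-1)$. At a point with distinct coordinates, $G$ is a Cauchy matrix, so general position holds. Normalizing at that point only shifts the $T_i$ and changes the rates.

With $\mathrm e_j$ the elementary symmetric polynomials,
$$
\Lambda(s(x))=\sum_r\lambda_r\Big(\prod_i(1+a_rx_i)-1\Big)=\sum_{j=1}^{2h+1}\beta_j\,\mathrm e_j(x),\qquad \beta_j=\sum_r\lambda_ra_r^j.
$$
The terms $j=1,2$ can be absorbed into $\log\Psi$. So any parameters with the same $\beta_3,\dots,\beta_{2h+1}$ give a rival.

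The map $(\lambda,a)\mapsto(\beta_3,\dots,\beta_{2h+2})$ has invertible Jacobian. Otherwise some nonzero polynomial $t^3g(t)$ with $\deg g\le2h-1$ would have a double root at every $a_r$, which is impossible. Perturbing only $\beta_{2h+2}$ therefore gives a nearby rival $(\tilde\lambda,\tilde a)\ne(\lambda,a)$.

We must have $\tilde a\ne a$, since $a$ and $\beta_3,\dots,\beta_{h+2}$ determine $\lambda$. For a small perturbation, some $\tilde a_r$ lies outside $\{a_1,\dots,a_h\}$. The derivative of $\log(1+\tilde a_rx)$ then has a new pole, so $\tilde T_i$ is not an affine image of $T_i$. This proves (c). ∎
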